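\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assmp}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\ftr}{f_{\mathrm{tr}}}
\newcommand{\SGD}{\textsf{SGD}}
\newcommand{\head}[1]{\smallskip\noindent$\blacktriangleright$ \textbf{#1}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}
\tcbset{arc=0pt,boxrule=.2mm,colback=white,colbacktitle=white,coltitle=black,fonttitle=\bfseries}

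\title{A Sharp Moment Threshold for the Landscape Adaptivity\\ of SGD under Local PL Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Li, Milzarek and Qiu deduced from their generalized Chung's Lemma that stochastic gradient descent (\SGD) with exponential step sizes is landscape adaptive: its expected error after $K$ steps is $\cO((\log K/K)^{1/(4\theta-1)})$ for all Polyak-{\L}ojasiewicz (PL) exponents $\theta\in[\frac12,1]$ at once. Their PL condition is global, and for $\theta>\frac12$ it is known to exclude every nonconstant function with a Lipschitz gradient. We determine when adaptivity survives if the condition is imposed only on the sublevel set at twice the initial gap. We consider the expected last-iterate error, step sizes fixed in advance, condition numbers above an absolute constant, and noise with a bounded moment of order $q\geqslant2$. In this setting, some schedule is adaptive up to logarithmic factors if and only if $q\geqslant3$. Under bounded variance, the best schedule loses a factor $\Theta(K^{1/4})$. If a PL inequality with exponent $\nu<\frac12$ holds outside the sublevel set, the threshold moves to $3-1/(5-8\nu)$. At and above the threshold, exponential step sizes with a reduced initial step are adaptive. Below it, we find the optimal loss up to constants and show that cosine step sizes attain it. The proofs rest on a Chung-type bound with an additional escape term, and on a planar function that shows this term to be tight.
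\end{abstract}

\section{Introduction}

Rates for stochastic gradient descent (\SGD) are often obtained by reducing the method to a scalar recursion and applying a lemma in the tradition of \citet{Chung}. Suppose that $f$ is $L$-smooth, that the gradient noise has variance at most $\sigma^2$, and that the $(\theta,\mu)$-PL inequality $\|\nabla f\|^2\geqslant2\mu(f-f^*)^{2\theta}$ holds everywhere. For step sizes $\alpha_k\leqslant1/L$, the errors $y_k=\E[f(x^k)-f^*]$ then satisfy
\begin{equation}\label{eq:classical}
y_{k+1}\leqslant y_k-\mu\alpha_ky_k^{2\theta}+\tfrac12L\sigma^2\alpha_k^2 .
\end{equation}
Step sizes tuned to $\theta\in[\frac12,1]$ give $y_K=\cO(K^{-\omega(\theta)})$, where $\omega(\theta):=1/(4\theta-1)$ \citep{Fontaine,Fatkhullin22}. Using a generalized Chung's Lemma, \citet[Sections 3.4 and 3.6]{JLMQ} found that this tuning can be avoided.

\begin{tcolorbox}[title={Landscape Adaptivity (Informal; Jiang et al.)}]
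Under \eqref{eq:classical}, one exponential schedule yields $y_K=\cO((\log K/K)^{\omega(\theta)})$ for every $\theta\in[\frac12,1]$.
\end{tcolorbox}

There is an obstacle to applying this result. If $\theta>\frac12$, an $L$-smooth function that satisfies the PL inequality on all of $\R^d$ is constant \citep[Theorem 2.1]{Masiha}. The usual remedy is to require the inequality only on a sublevel set. But \SGD{} can leave this set, and then \eqref{eq:classical} fails. This raises the following question.

\begin{tcolorbox}
If the PL exponent describes $f$ only \emph{near its minimum value}, can one step size schedule still attain the rates $K^{-\omega(\theta)}$ for all $\theta$, up to logarithms? If not, how much must be lost?
\end{tcolorbox}

\subsection{Contributions}

We assume that $f$ is $L$-smooth, that the initial gap is at most $\frac12$, and that the $(\theta,\mu)$-PL inequality holds where $f-f^*\leqslant1$. Elsewhere we assume it with an \emph{outer exponent} $\nu\in[-\infty,\frac12)$. The choice $\nu=-\infty$ imposes nothing there, and $\nu=0$ keeps the gradient norm bounded away from zero. The noise has a bounded moment of order $q\geqslant2$. For a deterministic schedule $\ba=(\alpha_0,\dots,\alpha_{K-1})$, let $\cR_\theta(\ba)$ be the worst-case value of $\E[f(x^K)-f^*]$. We measure the \emph{price of landscape adaptivity} by
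\begin{equation}\label{eq:price}
\cP_K:=\inf_{\ba\in[0,\infty)^K}\ \sup_{\theta\in[1/2,1]}K^{\omega(\theta)}\,\cR_\theta(\ba).
\end{equation}
The schedule may depend on $K$ and on every parameter of the class except $\theta$. It need not be monotone or bounded.

\head{A Sharp Moment Threshold.} The answer depends on a number of moments that is strictly larger than two.

\begin{tcolorbox}[title={Moment Threshold (Informal Theorems \ref{thm:exp} and \ref{thm:price})}]
Let $L/\mu$ exceed an absolute constant, and set $q_*:=3-\frac1{5-8\nu}$. Then
\[
\cP_K=\cO(\log K)\quad\text{if }q\geqslant q_*,\qquad\quad
\cP_K=\Theta(K^{\gamma})\quad\text{if }2\leqslant q<q_*,
\]
with an explicit exponent $\gamma=\gamma(q,\nu)>0$. For $q=2$, we have $\gamma=\frac14$ for every $\nu<\frac12$.
\end{tcolorbox}

In particular, $q_*=3$ for $\nu=-\infty$ and $q_*=\frac{14}5$ for $\nu=0$. The polynomial loss is caused by not knowing $\theta$. When $\theta$ is known, bounded variance suffices for the rate $K^{-\omega(\theta)}$, up to a factor $\log^2K$ at $\theta=\frac12$ (Remark~\ref{rem:known}). Table~\ref{tab} summarizes the results.

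\head{A Localized Chung-type Bound and its Converse.} For sufficiently small step sizes, Theorem~\ref{thm:upper} bounds the effect of localization by one additional \emph{escape term},
\[
\cE(\ba)=\sum_{k=0}^{K-1}\alpha_k^q\Big(1+\sum_{i>k}\alpha_i\Big)^{-\kappa},\qquad\kappa=\frac{q-2}{2(1-2\nu)}.
\]
The bound does not condition on the iterates staying in the PL region. Theorem~\ref{thm:lower} shows that, for each such schedule, an error of order $\cE(\ba)$ occurs on one fixed function of two variables. For $\nu>-\infty$, all stationary points of this function are global minimizers.

The escape term explains the value $3$. The rate for $\theta=1$ requires $\sum_k\alpha_k\gtrsim K^{1/3}$, which forces $\sum_k\alpha_k^q\gtrsim K^{1-2q/3}$. This is compatible with the rate $K^{-1}$ for $\theta=\frac12$ exactly when $q\geqslant3$.

\head{Exponential, Cosine and Truncated Steps.} For $q=2$, the worst-case error of exponential step sizes with a fixed initial step does not tend to zero (Remark~\ref{rem:fixed}). For $q\geqslant q_*$, they are adaptive when the initial step is $(\log K/K)^{2/3}$. For $q<q_*$, suitably scaled cosine step sizes attain $\cP_K$ up to a constant. Finally, discarding long steps restores adaptivity already for $q=2$ (Proposition~\ref{prop:trunc}).

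\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
exponent $\theta$ & noise & existing & ours\\
\midrule
known, $\theta>\frac12$ & $q\geqslant2$ & rate $\cO(K^{-\omega})$\,$^{\rm(a)}$ & rate $\cO(K^{-\omega})$\\
unknown & $q=2$ & --\,$^{\rm(b)}$ & price $\Theta(K^{1/4})$\,$^{\rm(c)}$\\
unknown & $2<q<q_*$ & --\,$^{\rm(b)}$ & price $\Theta(K^{\gamma})$\,$^{\rm(c)}$\\
unknown & $q\geqslant q_*$ & --\,$^{\rm(b)}$ & rate $\cO((\log K/K)^{\omega})$\\
\bottomrule
\end{tabular}
\caption{Expected last-iterate error of \SGD{} under a local PL condition.
{\footnotesize (a) Provided that the iterates stay in the PL region; see \citet{Fatkhullin22,Masiha}.
(b) \citet{JLMQ} obtain the rate $\cO((\log K/K)^\omega)$ with $q=2$ under the global condition.
(c) The lower bounds assume that $L/\mu$ exceeds an absolute constant.}}
\label{tab}
\end{table}

\subsection{Related Works}

\head{Local PL Conditions.} \citet{Mertikopoulos}, under local strong convexity, and \citet{Weissmann}, under local gradient domination, show that \SGD{} stays in the good region with high probability and prove rates on that event. \citet{Masiha} prove that no stochastic first-order method improves on the exponent $\omega(\theta)$ under bounded variance, when the PL inequality holds on the initial sublevel set. Their matching upper bounds assume that the trajectory stays in that set. These results treat one exponent at a time. Our lower bounds concern one schedule used for several exponents, and they exceed $K^{-\omega(\theta)}$ by a power of $K$.

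\head{Adaptivity of Step Sizes.} The noise adaptivity of exponential step sizes is studied by \citet{LZO} and \citet{Vaswani}. Landscape adaptivity is due to \citet{JLMQ}, and we use their idea of replacing the power $y^{2\theta}$ by a linear lower bound. \citet{Elhishi} show that restart schemes are robust to misspecified parameters of a global Kurdyka-{\L}ojasiewicz inequality. Definition \eqref{eq:price} is modeled on the price of adaptivity that \citet{CH} introduced for convex problems. We know of no earlier moment threshold for adaptation to the PL exponent.

\head{Escapes Caused by Large Jumps.} It is a classical principle that heavy-tailed dynamics leave a basin through one large jump \citep{IP}. \citet{WOR} show that truncation can make several jumps necessary, which is the idea behind Proposition~\ref{prop:trunc}. \citet{DS} build hard instances for \SGD{} from a given step size sequence. The construction closest to ours is that of \citet{FHL}, who prove stationarity lower bounds by letting rare noise carry \SGD{} onto a segment of constant slope. Our function must in addition satisfy PL inequalities and delay the return of the iterates by the right amount at every scale.

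\section{A Localized Chung-type Bound}

\subsection{Basic Assumptions and Notations}

Fix $L\geqslant\mu>0$, $\sigma>0$, $q\geqslant2$ and $\nu\in[-\infty,\frac12)$. We study the iteration
\[
x^{k+1}=x^k-\alpha_kg^k,\qquad g^k=\nabla f(x^k)+e^k,\qquad k=0,\dots,K-1,
\]
with deterministic $x^0\in\R^d$ and $\alpha_k\geqslant0$. We write $F:=f-f^*$, $F_k:=F(x^k)$ and $y_k:=\E[F_k]$. The symbol $\E_k$ denotes conditional expectation given the history before $e^k$ is drawn.

\begin{assmp}[Instances with Exponent $\theta$]\label{ass}
For $\theta\in[\frac12,1]$, we require:
\begin{enumerate}[leftmargin=8ex,itemsep=0pt]
\item[\textup{(A.1)}] $\nabla f$ is $L$-Lipschitz, $f^*=\inf f>-\infty$, and $F(x^0)\leqslant\frac12$.
\item[\textup{(A.2)}] $\E_k[e^k]=0$ and $\E_k\|e^k\|^q\leqslant\sigma^q$ almost surely.
\item[\textup{(P)}] $\|\nabla f\|^2\geqslant2\mu F^{2\theta}$ where $F\leqslant1$, and $\|\nabla f\|^2\geqslant2\mu F^{2\nu}$ where $F>1$.
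\end{enumerate}
\end{assmp}

The second part of (P) is void for $\nu=-\infty$. The level $1$ is a normalization of the scale of $f$. The risk $\cR_\theta(\ba)$ is the supremum of $y_K$ over all such instances in all dimensions. We set
\[
s:=2\theta-1,\qquad\omega:=\frac1{2s+1},\qquad b:=\frac1{1-2\nu}\in[0,\infty),\qquad\kappa:=\frac{b(q-2)}2 .
\]
Then $q_*=2+\frac4{4+b}$, and
\begin{equation}\label{eq:threshold}
q\geqslant q_*\quad\Longleftrightarrow\quad2q+\kappa\geqslant6,
\end{equation}
with equality on both sides simultaneously. For a schedule $\ba$, let
\[
T_k:=\sum_{i=k}^{K-1}\alpha_i,\qquad Q_k:=\sum_{i=k}^{K-1}\alpha_i^2,\qquad\cE(\ba):=\sum_{k=0}^{K-1}\frac{\alpha_k^q}{(1+T_{k+1})^\kappa},
\]
so that $T_K=Q_K=0$. We also write $\Phi_s(t):=(1+st)^{-1/s}$ for $s>0$ and $\Phi_0(t):=e^{-t}$.

The positive constants $c,C$ may change from line to line. They, the constants $c_0,c_1$, and the meaning of ``$K$ large'' depend only on $(L,\mu,\sigma,q,\nu)$ and, for cosine step sizes, on their power $p$. In particular, they are uniform in $\theta$.

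We use two standard consequences of (A.1) and (A.2). First, $\|\nabla f\|^2\leqslant2LF$, so $\sqrt F$ is $\sqrt{L/2}$-Lipschitz. Second, if $\alpha_k\leqslant1/L$, then
\begin{equation}\label{eq:descent}
y_{k+1}\leqslant y_k-\frac{\alpha_k}2\,\E\|\nabla f(x^k)\|^2+\ell\alpha_k^2,\qquad\ell:=\frac{L\sigma^2}2 .
\end{equation}

\subsection{Main Bound and Escape Lemma}

\begin{thm}[Localized Chung-type Bound]\label{thm:upper}
There is $c_0\in(0,\min\{1,1/L\}]$ such that every schedule with
\begin{equation}\label{eq:small}
(1+T_0)\max_k\alpha_k\leqslant c_0
\end{equation}
satisfies, for all $\theta\in[\frac12,1]$ and $u\in(0,1]$,
\[
\cR_\theta(\ba)\leqslant C\Big[\Phi_s\Big(\frac{\mu T_0}2\Big)+u+\sum_{k=0}^{K-1}\frac{\alpha_k^2}{(1+u^sT_{k+1})^3}+\cE(\ba)\Big].
\]
\end{thm}

Condition \eqref{eq:small} implies $Q_0\leqslant c_0\leqslant1$ and $\mu\alpha_k\leqslant1$. The proof uses a moving level $Y_k$, which is roughly the height from which the remaining steps can still bring the iterate back. Define
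\[
\beta:=\frac{\mu}{4\max\{1,b\}},\qquad\lambda_k:=\frac1{1+\beta T_k},\qquad Y_k:=\lambda_k^{-b}\geqslant1 .
\]
If $1<F\leqslant Y_k$, then $b>0$ and $F^{2\nu}=F^{1-1/b}\geqslant\lambda_kF$. Hence (P) gives, for $u\in(0,1]$,
\begin{equation}\label{eq:linear}
\|\nabla f(x)\|^2\geqslant2\mu\min\{u^s,\lambda_k\}\,F(x)\qquad\text{whenever }u\leqslant F(x)\leqslant Y_k .
\end{equation}
The main work is to control the part of the expected error that lies above $Y_k$.

\begin{lem}[Escape Lemma]\label{lem:escape}
Let Assumption~\ref{ass} and \eqref{eq:small} hold, with $c_0$ sufficiently small. Then
\begin{equation}\label{eq:escape}
\E\big[F_k\one\{F_k>Y_k\}\big]\leqslant C\sum_{i<k}\frac{\alpha_i^q}{(1+T_{i+1})^\kappa},\qquad0\leqslant k\leqslant K.
\end{equation}
\end{lem}

\begin{proof}
Take a smooth non-decreasing function $\varsigma$ with $\varsigma=0$ on $[0,\frac34]$ and $\varsigma=1$ on $[1,\infty)$. For $v\geqslant0$, put
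\[
W(v):=(1-\varsigma(v))\,(v-\tfrac12)_+^{q+1}+\varsigma(v)\,v,\qquad\delta(v):=\min\{(v-\tfrac12)_+,\tfrac12\}.
\]
The function $W$ is $C^2$, vanishes on $[0,\frac12]$, equals $v$ on $[1,\infty)$, and has a positive derivative on $(\frac12,\infty)$. It satisfies
\begin{equation}\label{eq:W}
W(v)\leqslant v,\qquad c\,\delta(v)^q\leqslant W'(v)\leqslant C\delta(v)^q,\qquad|W''(v)|\leqslant C\delta(v)^{q-1}\one\{v\leqslant1\}.
\end{equation}
Our Lyapunov function is $V_Y(x):=Y\,W(F(x)/Y)$. Fix $k$ and abbreviate
\[
x=x^k,\quad\alpha=\alpha_k,\quad Y=Y_k,\quad Y'=Y_{k+1},\quad G=\|\nabla f(x)\|,\quad\bar x=x-\alpha\nabla f(x).
\]
Set $\bar\delta:=\delta(F(\bar x)/Y')$. Smoothness gives $F(\bar x)\leqslant F(x)-\alpha G^2/2$ and $\|\nabla f(\bar x)\|\leqslant2G$. Taking $u=\frac12$ in \eqref{eq:linear}, we also have
\begin{equation}\label{eq:middle}
G^2\geqslant\mu\lambda_kF(x)\qquad\text{if }\tfrac12<F(x)\leqslant Y.
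\end{equation}

\step{Step 1: The Gradient Step.} Let $\widetilde F:=F(x)-\alpha G^2/4$. We claim that $Y'W(\widetilde F/Y')\leqslant V_Y(x)$. If $F(x)\leqslant\frac12$, the left side is zero. If $F(x)>Y$, it is at most $\widetilde F\leqslant F(x)=V_Y(x)$. In the remaining case, the choice of $\beta$ and \eqref{eq:middle} yield
\[
\frac{Y'}Y=(1-\beta\alpha\lambda_k)^b\geqslant1-\frac{\mu\alpha\lambda_k}4\geqslant\frac{\widetilde F}{F(x)}.
\]
The claim follows because $Y'\leqslant Y$ and $W$ is non-decreasing. Since $\widetilde F-F(\bar x)\geqslant\alpha G^2/4$, the lower bound on $W'$ now gives
\begin{equation}\label{eq:drift}
V_{Y'}(\bar x)\leqslant V_Y(x)-2c'\alpha G^2\bar\delta^q
\end{equation}
for a constant $c'>0$.

\step{Step 2: The Noise Step.} We apply the Taylor estimate of Lemma~\ref{lem:taylor} at $\bar x$, with displacement $-\alpha e^k$. By (A.2) and \eqref{eq:drift},
\[
\E_k[V_{Y'}(x^{k+1})]\leqslant V_Y(x)-2c'\alpha G^2\bar\delta^q
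+\underbrace{C'\alpha^2\bar\delta^q}_{\rm(I)}
+\underbrace{C'\alpha^2\bar\delta^{q-1}\min\{1,G^2/Y'\}}_{\rm(II)}
+C'\alpha^q(Y')^{1-q/2}.
\]
Neither $c'$ nor $C'$ depends on $c_0$.

Term (I) vanishes if $F(x)\leqslant\frac12$. It is at most $C'\alpha^2V_Y(x)$ if $F(x)>Y$. Otherwise, \eqref{eq:middle} and \eqref{eq:small} give $G^2\geqslant c/(1+T_0)\geqslant c\alpha/c_0$. Thus (I) is at most $c'\alpha G^2\bar\delta^q$ once $c_0$ is small.

Term (II) is at most $c'\alpha G^2\bar\delta^q$ if $\bar\delta\geqslant C'\alpha/(c'Y')$. Otherwise it is at most $C\alpha^2(\alpha/Y')^{q-1}\leqslant C\alpha^q(Y')^{1-q/2}$.

\step{Step 3: Summation.} As $Y_{k+1}^{1-q/2}=(1+\beta T_{k+1})^{-\kappa}$, we have shown that
\[
\E[V_{Y_{k+1}}(x^{k+1})]\leqslant(1+C\alpha_k^2)\,\E[V_{Y_k}(x^k)]+C\alpha_k^q(1+T_{k+1})^{-\kappa}.
\]
The lemma follows from $V_{Y_0}(x^0)=0$, $Q_0\leqslant1$ and $V_Y\geqslant F\,\one\{F>Y\}$.
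\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Every instance also satisfies Assumption~\ref{ass} with $(q,\nu)$ replaced by $(2,-\infty)$. We choose $c_0$ so that Lemma~\ref{lem:escape} holds for both pairs.

\step{Step 1: The Initial Phase.} We first show that, for every $m\leqslant K$,
\begin{equation}\label{eq:phase1}
y_m\leqslant\Phi_s\big(\mu(T_0-T_m)\big)+C\sum_{k<m}\alpha_k^2 .
\end{equation}
Lemma~\ref{lem:escape} for the pair $(2,-\infty)$ gives $\E[F_k\one\{F_k>1\}]\leqslant B:=C\sum_{i<m}\alpha_i^2$ for $k\leqslant m$. By (P) and Jensen's inequality, $\E\|\nabla f(x^k)\|^2\geqslant2\mu(y_k-B)_+^{1+s}$. By \eqref{eq:descent}, the numbers $v_k:=y_k-B-\ell\sum_{i<k}\alpha_i^2$ therefore satisfy
\[
v_0\leqslant1,\qquad v_{k+1}\leqslant v_k-\mu\alpha_k(v_k)_+^{1+s}\quad(k<m).
\]
If $v_m\leqslant0$, then \eqref{eq:phase1} holds. Otherwise $v_0,\dots,v_m$ are all positive. For $s>0$, convexity of $v\mapsto v^{-s}$ gives $v_{k+1}^{-s}\geqslant v_k^{-s}+s\mu\alpha_k$. For $s=0$, we have $v_{k+1}\leqslant e^{-\mu\alpha_k}v_k$. In both cases \eqref{eq:phase1} follows.

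\step{Step 2: Linearization.} Let $\tau:=u^{-s}/\beta$. Then $3/(\tau+T_k)\leqslant\mu\min\{u^s,\lambda_k\}$, so \eqref{eq:linear} implies
\[
\frac12\|\nabla f\|^2\geqslant\frac3{\tau+T_k}\big(F-u-F\,\one\{F>Y_k\}\big)\qquad\text{on }\R^d .
\]
Let $a_k:=y_k-u-C\cE(\ba)$, with the constant from \eqref{eq:escape}. Then \eqref{eq:descent} becomes the Chung-type recursion
\[
a_{k+1}\leqslant\Big(1-\frac{3\alpha_k}{\tau+T_k}\Big)a_k+\ell\alpha_k^2,
\qquad\text{where}\quad0\leqslant1-\frac{3\alpha_k}{\tau+T_k}\leqslant\Big(\frac{\tau+T_{k+1}}{\tau+T_k}\Big)^3 .
\]
The products of these upper bounds telescope. For every $m\leqslant K$, we obtain
\begin{equation}\label{eq:phase2}
a_K\leqslant\frac{y_m}{(1+\beta u^sT_m)^3}+\ell\sum_{k\geqslant m}\frac{\alpha_k^2}{(1+\beta u^sT_{k+1})^3}.
\end{equation}

\step{Step 3: Joining the Phases.} Let $m$ be the first index with $T_m\leqslant T_0/2$. Since all steps are at most $1$, we have $T_0\leqslant2T_m+2$. Hence $1+u^sT_{k+1}\leqslant C(1+\beta u^sT_m)$ for $k<m$. Inserting \eqref{eq:phase1} into \eqref{eq:phase2} proves the theorem.
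\end{proof}

The next form of the bound is the one we apply to concrete schedules.

\begin{cor}\label{cor:upper}
Suppose that \eqref{eq:small} holds and that $\alpha_k\leqslant(1+T_k)/n$ for some $n\geqslant1$ and all $k$. Then
\[
\cR_\theta(\ba)\leqslant C\big[\Phi_s(\mu T_0/2)+n^{-\omega}+\cE(\ba)\big]\qquad\text{for all }\theta\in[\tfrac12,1].
\]
\end{cor}

\begin{proof}
We have $1+u^sT_k\leqslant2(1+u^sT_{k+1})$ and $1+T_k\leqslant u^{-s}(1+u^sT_k)$. Therefore
\[
\sum_k\frac{\alpha_k^2}{(1+u^sT_{k+1})^3}\leqslant\frac{8u^{-s}}n\sum_k\frac{\alpha_k}{(1+u^sT_k)^2}\leqslant\frac{8u^{-s}}n\int_0^\infty\frac{\mathrm dt}{(1+u^st)^2}=\frac{8u^{-2s}}n .
\]
Choose $u=n^{-\omega}$, for which $u^{-2s}/n=u$.
\end{proof}

\begin{rem}[Known Exponent]\label{rem:known}
For constant steps $\alpha_k=T/K$ satisfying \eqref{eq:small}, inequality \eqref{eq:phase1} gives $\cR_\theta(\ba)\leqslant\Phi_s(\mu T)+CT^2/K$. For fixed $\theta>\frac12$, the choice $T=K^{s\omega}$ yields $\cO(K^{-\omega})$. For $\theta=\frac12$, the choice $T=\mu^{-1}\log K$ yields $\cO(\log^2K/K)$. Both hold for all $q\geqslant2$ and all $\nu$.
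\end{rem}

\section{Lower Bounds for Arbitrary Step Sizes}

We now show that the escape term is unavoidable, and then play it against the need to make progress on a flat objective.

\subsection{A Terraced Function}

Fix a smooth function $\chi:\R\to[0,1]$ supported in $(1,4)$, with $\chi=1$ on $[2,3]$ and $|\chi'|\leqslant2$. Fix also a smooth $\frac12$-periodic function $\phi$ with $|\phi|\leqslant\frac14$ and $\phi'=-1$ on $[-\frac18,\frac18]$. For $j\geqslant0$, let $R_j:=4^j/\sqrt\mu$. Let $\epsilon_j:=4^{-j/b}$ if $b>0$, and $\epsilon_j:=0$ if $b=0$. On $\R^2$, define
\[
\ftr(w,z):=4\mu\,S(w,|z|)^2,\qquad
S(w,z):=z+\sum_{j\geqslant0}R_j\,\chi\Big(\frac z{R_j}\Big)\,\phi\Big(\frac{z-\epsilon_jw}{R_j}\Big).
\]
This is a quadratic valley with terraces cut into its walls. On a terrace, the gradient is parallel to the valley floor, and its size is the smallest that (P) allows, up to a constant.

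\begin{lem}[Properties of $\ftr$]\label{lem:terrace}
There is an absolute constant $C_0\geqslant2$ such that:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item $\ftr$ is $C^\infty$ and $C_0\mu$-smooth, $\min\ftr=0$, and $\ftr\geqslant2\mu z^2$.
\item $\ftr$ satisfies \textup{(P)} for every $\theta\in[\frac12,1]$.
\item $|\partial_z\ftr|\leqslant C_0\mu|z|$ everywhere, and $|\partial_w\ftr|\leqslant C_0\mu R_j\epsilon_j$ if $R_j\leqslant z\leqslant4R_j$.
\item $\partial_z\ftr=0$ if $2R_j\leqslant z\leqslant3R_j$ and $(z-\epsilon_jw)/R_j\in[-\frac18,\frac18]+\frac12\mathbb Z$.
\end{enumerate}
\end{lem}

\begin{proof}
For $|z|\leqslant R_0$, we have $\ftr=4\mu z^2$ and $\|\nabla\ftr\|^2=16\mu\ftr$, so all claims hold there. By symmetry, it remains to consider a strip $R_j\leqslant z\leqslant4R_j$. Only the $j$-th summand of $S$ is active in it. Hence $\frac34z\leqslant S\leqslant\frac54z$, and
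\[
\partial_wS=-\epsilon_j\chi\phi',\qquad\partial_zS=1+\chi'\phi+\chi\phi' .
\]
This gives (d). Since $\epsilon_j\leqslant1$, both $\|\nabla S\|$ and $R_j\|\nabla^2S\|$ are bounded by absolute constants. Parts (a) and (c) now follow from $\nabla\ftr=8\mu S\nabla S$ and $\nabla^2\ftr=8\mu(\nabla S\nabla S^\top+S\nabla^2S)$.

In the strip, $\ftr\geqslant2\cdot16^j>1$. So (b) needs proof only if $b>0$. We have
\[
\partial_wS+\epsilon_j\partial_zS=\epsilon_j(1+\chi'\phi)\geqslant\epsilon_j/2,
\]
and thus $\|\nabla S\|^2\geqslant\epsilon_j^2/8$. Consequently,
\[
\|\nabla\ftr\|^2=16\mu\ftr\|\nabla S\|^2\geqslant2\mu\,16^{-j/b}\ftr\geqslant2\mu\ftr^{1-1/b}=2\mu\ftr^{2\nu}.\qedhere
\]
\end{proof}

We run \SGD{} on $\ftr$ with noise $e^k=(0,\xi_k)$ and write $x^k=(w_k,z_k)$. Let $\eta:=1/(400C_0\mu)$. The next lemma is deterministic.

\begin{lem}[Trapping Lemma]\label{lem:trap}
Let $k<K$ and $j\geqslant0$ satisfy $\epsilon_j^2T_{k+1}\leqslant\eta$. Suppose that $\alpha_i\leqslant\eta$ for all $i>k$, and that $|\sum_{i=l}^{l'}\alpha_i\xi_i|\leqslant R_0/100$ whenever $k<l\leqslant l'<K$. If $|z_{k+1}|\geqslant3R_j$, then $|z_K|\geqslant2R_j$.
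\end{lem}

\begin{proof}
Write $R=R_j$. By symmetry, assume $z_{k+1}\geqslant3R$. Lemma~\ref{lem:terrace}(c) gives
\begin{equation}\label{eq:zstep}
|z_{i+1}-z_i|\leqslant|z_i|/400+R/100\qquad(i>k).
\end{equation}
Suppose that $z_K<2R$. Let $m$ be the first index after $k$ with $z_m<2R$, and let $l-1\geqslant k+1$ be the last index before $m$ with $z_{l-1}\geqslant3R$. By \eqref{eq:zstep}, $z_l\geqslant3R-R/50$, so $l<m$. For $l\leqslant i<m$, we have $z_i\in[2R,3R)$. Hence, for these $i$,
\[
|z_{i+1}-z_i|\leqslant R/50,\qquad\epsilon_j|w_i-w_l|\leqslant C_0\mu R\,\epsilon_j^2T_{k+1}\leqslant R/400 .
\]
Choose $\zeta\in[\frac94,\frac{11}4]$ with $\zeta-\epsilon_jw_l/R\in\frac12\mathbb Z$. By Lemma~\ref{lem:terrace}(d),
\begin{equation}\label{eq:band}
\partial_z\ftr(x^i)=0\qquad\text{if }l\leqslant i<m\text{ and }|z_i-\zeta R|\leqslant R/10 .
\end{equation}
The sequence $z_l,\dots,z_m$ passes from above $\zeta R$ to below $2R$ in steps of length at most $R/50$. Thus $|z_{i_0}-\zeta R|\leqslant R/50$ for some $l\leqslant i_0<m$. Using \eqref{eq:band} and the bound on the noise sums, induction on $i$ shows that
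\[
z_i=z_{i_0}-\sum_{r=i_0}^{i-1}\alpha_r\xi_r\quad\text{and}\quad|z_i-\zeta R|\leqslant\frac{3R}{100}\qquad(i_0\leqslant i\leqslant m).
\]
For $i=m$, this contradicts $z_m<2R$.
\end{proof}

\subsection{Tightness of the Escape Term}

\begin{thm}[Lower Bound from Escapes]\label{thm:lower}
Let $L\geqslant C_0\mu$. There is $c_1\in(0,\min\{1,\eta^2\}]$ with the following property. For every $\ba\in[0,\infty)^K$, there are independent symmetric variables $\xi_k$ with $\E|\xi_k|^q\leqslant\sigma^q$ such that \SGD{} on $\ftr$, started at any point, satisfies
\begin{equation}\label{eq:lower}
\E[\ftr(x^K)]\geqslant c\sum_{k:\;Q_{k+1}\leqslant c_1}\frac{\min\{1,\alpha_k\}^q}{(1+T_{k+1})^\kappa}.
\end{equation}
In particular, if $Q_0\leqslant c_1$, then $\cR_\theta(\ba)\geqslant c\,\cE(\ba)$ for all $\theta\in[\frac12,1]$.
\end{thm}

\begin{proof}
Set $c_1:=\min\{1,\eta^2,(2\cdot200^2\mu\sigma^2)^{-1}\}$ and $I:=\{k:\alpha_k>0,\ Q_{k+1}\leqslant c_1\}$. For $k\in I$, let $D_k:=R_j$, where $j$ is the smallest index with $\epsilon_j^2T_{k+1}\leqslant\eta$. Minimality of $j$ gives
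\begin{equation}\label{eq:D}
R_0\leqslant D_k\leqslant C(1+T_{k+1})^{b/2}.
\end{equation}

\step{Step 1: General Symmetric Noise.} Let the $\xi_k$ be independent and symmetric, with variance at most $\sigma^2$. For $k\in I$, consider the events
\[
A_k:=\{\alpha_k|\xi_k|\geqslant3D_k,\ |z_{k+1}|\geqslant3D_k\},\qquad
B_k:=\Big\{\Big|\sum_{i=k+1}^l\alpha_i\xi_i\Big|\leqslant\frac{R_0}{200}\ \text{ for all }k<l<K\Big\}.
\]
The event $A_k$ occurs if $\alpha_k|\xi_k|\geqslant3D_k$ and $-\xi_k$ has the sign of $z_k-\alpha_k\partial_z\ftr(x^k)$, where zero counts as positive. By symmetry, $\Prob(A_k)\geqslant\frac12\Prob(\alpha_k|\xi_k|\geqslant3D_k)$. The event $B_k$ is independent of $A_k$, and Kolmogorov's maximal inequality gives $\Prob(B_k)\geqslant1-200^2\mu\sigma^2c_1\geqslant\frac12$.

On $B_k$, we have $\alpha_i|\xi_i|\leqslant R_0/100$ for all $i>k$. So the events $A_k\cap B_k$, $k\in I$, are disjoint. On $A_k\cap B_k$, Lemma~\ref{lem:trap} applies, because $\alpha_i\leqslant\sqrt{c_1}\leqslant\eta$ for $i>k$. Together with Lemma~\ref{lem:terrace}(a), it yields $\ftr(x^K)\geqslant8\mu D_k^2$. Therefore
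\begin{equation}\label{eq:general}
\E[\ftr(x^K)]\geqslant2\mu\sum_{k\in I}D_k^2\;\Prob(\alpha_k|\xi_k|\geqslant3D_k).
\end{equation}

\step{Step 2: Choice of the Noise.} Put $\xi_k=0$ for $k\notin I$. For $k\in I$, set $M_k:=\max\{\sigma,3D_k/\alpha_k\}$. Let $\xi_k$ take each of the values $\pm M_k$ with probability $\frac12(\sigma/M_k)^q$, and let it vanish otherwise. Then $\E|\xi_k|^q=\sigma^q$. Since $D_k\geqslant R_0$,
\begin{equation}\label{eq:tail}
\Prob(\alpha_k|\xi_k|\geqslant3D_k)\geqslant c\,\big(\min\{1,\alpha_k\}/D_k\big)^q .
\end{equation}
By \eqref{eq:D}, $D_k^{2-q}\geqslant c(1+T_{k+1})^{-\kappa}$, and \eqref{eq:lower} follows from \eqref{eq:general}. With $x^0=0$, Lemma~\ref{lem:terrace} shows that the instance satisfies Assumption~\ref{ass} for every $\theta$.
\end{proof}

We may decrease $c_0$ so that $c_0\leqslant c_1$. The escape term in Theorem~\ref{thm:upper} is then attained, up to a constant, for every schedule covered by that theorem.

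\subsection{The Trade-off Between Exponents}

\begin{thm}[Trade-off for Arbitrary Step Sizes]\label{thm:tradeoff}
Let $L\geqslant C_0\mu$, $\ba\in[0,\infty)^K$ and $1\leqslant T\leqslant\sqrt K$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item If $T_0<T$ and $Q_0\leqslant c_1$, then $\cR_\theta(\ba)\geqslant(2+4\mu T)^{-1/s}$ for all $\theta\in(\frac12,1]$.
\item Otherwise, $\cR_\theta(\ba)\geqslant c\,T^{q-\kappa}K^{1-q}$ for all $\theta\in[\frac12,1]$.
\end{enumerate}
\end{thm}

\begin{proof}
We first prove part (a). Let $H(y):=\min\{y^{2\theta},y\}$, and let $h_\theta:\R\to[0,\infty)$ solve
\[
h_\theta'=\sqrt{2\mu H(h_\theta)},\qquad h_\theta(0)=\tfrac12 .
\]
If the solution reaches zero, we continue it by zero to the left. It is $C^1$, has infimum zero, and satisfies (P). Apart from at most two points, $h_\theta''$ equals $\mu H'(h_\theta)$ or $0$, and so lies in $[0,2\mu]$. Thus $h_\theta$ is convex and $2\mu$-smooth.

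Run the method on $h_\theta$ from $x^0=0$ without noise. The iterates move to the left, so $F_k\leqslant\frac12$. Convexity gives $F_{k+1}\geqslant F_k(1-2\mu\alpha_kF_k^s)$, where $\alpha_k\leqslant\eta\leqslant1/(4\mu)$. Since $(1-t)^{-s}\leqslant1+2t$ on $[0,\frac12]$, we get $F_{k+1}^{-s}\leqslant F_k^{-s}+4\mu\alpha_k$. Summing over $k$ proves (a).

For part (b), let $m<K$ be the largest index with $T_m\geqslant T$ or $Q_m>c_1$. For all $k\geqslant m$, we have $T_{k+1}<T$ and $Q_{k+1}\leqslant c_1$. The Cauchy--Schwarz inequality gives $Q_m\geqslant\min\{T^2/K,c_1\}\geqslant c_1T^2/K$. Hence
\[
\sum_{k\geqslant m}\min\{1,\alpha_k\}^2\geqslant\min\{1,Q_m\}\geqslant c_1T^2/K .
\]
By H\"older's inequality, $\sum_{k\geqslant m}\min\{1,\alpha_k\}^q\geqslant K^{1-q/2}(c_1T^2/K)^{q/2}=c\,T^qK^{1-q}$. Now apply \eqref{eq:lower} with $1+T_{k+1}\leqslant2T$.
\end{proof}

\begin{rem}[Fixed Initial Step]\label{rem:fixed}
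Consider the exponential or cosine step sizes of \citet{JLMQ} with parameters that do not depend on $K$. Then $Q_0\to\infty$ as $K\to\infty$. For $q=2$ and $L\geqslant C_0\mu$, part \textup{(b)} with $T=\sqrt K$ gives $\cR_\theta(\ba)\geqslant c$ for all $\theta$ and all large $K$.
\end{rem}

\section{The Price of Landscape Adaptivity}

A schedule with total length $T_0\approx K^t$ can guarantee no more than $K^{-t/s}$ on flat objectives. The worst resulting loss in the exponent is
\begin{equation}\label{eq:psi}
\psi(t):=\max_{0<s\leqslant1}\Big\{\frac1{2s+1}-\frac ts\Big\}=
\begin{cases}(1-\sqrt{2t})^2,&0<t\leqslant\frac29,\\[1mm]\frac13-t,&\frac29\leqslant t\leqslant\frac13.\end{cases}
\end{equation}
Indeed, with $v=1/s\geqslant1$, the objective $\frac v{2+v}-tv$ is concave and is maximized at $v=\max\{1,\sqrt{2/t}-2\}$.

\subsection{Exponential Step Sizes at and above the Threshold}

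\begin{thm}[Adaptivity of Exponential Step Sizes]\label{thm:exp}
Let $q\geqslant q_*$ and
\begin{equation}\label{eq:exp}
\alpha_k=\Big(\frac{\log K}K\Big)^{2/3}K^{-k/K}.
\end{equation}
For $K$ large, $\cR_\theta(\ba)\leqslant C(\log K/K)^{\omega(\theta)}$ for all $\theta\in[\frac12,1]$. In particular, $\cP_K\leqslant C\log K$.
\end{thm}

\begin{proof}
By Jensen's inequality, we may assume $q=q_*$. Then $2q+\kappa=6$ and $q-\kappa=3(q-2)>0$. Put $n:=K/\log K$, so that $\alpha_k=n^{-2/3}e^{-k/n}$ and
\[
T_k=\frac{\alpha_k-n^{-2/3}/K}{1-e^{-1/n}}.
\]
Since $n\leqslant(1-e^{-1/n})^{-1}\leqslant2n$, we have $1+T_k\geqslant n\alpha_k$ and $\frac12n^{1/3}\leqslant T_0\leqslant2n^{1/3}$. Thus \eqref{eq:small} holds for large $K$, and Corollary~\ref{cor:upper} applies. Lemma~\ref{lem:Phi} with $t=\frac13$ gives $\Phi_s(\mu T_0/2)\leqslant Cn^{-\omega}$. Finally, using $1+T_k\leqslant2(1+T_{k+1})$,
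\[
\cE(\ba)\leqslant Cn^{-\kappa}\sum_k\alpha_k^{q-\kappa}\leqslant Cn^{1-\kappa-\frac23(q-\kappa)}=Cn^{1-\frac{2q+\kappa}3}=\frac Cn\leqslant Cn^{-\omega}.\qedhere
\]
\end{proof}

\begin{rem}[The Endpoint $\nu=\frac12$]
If \textup{(P)} holds with $\nu=\frac12$, then $\|\nabla f\|^2\geqslant2\mu u^sF$ whenever $F\geqslant u$, for each $u\in(0,1]$. Step 2 in the proof of Theorem~\ref{thm:upper} then works with $\beta=\mu/4$ and no escape term. So the conclusion of Theorem~\ref{thm:exp} holds with $q=2$, in agreement with the formula for $q_*$ and with the rate of \citet{JLMQ}.
\end{rem}

\subsection{Cosine Step Sizes and the Exact Price below the Threshold}

Let $2\leqslant q<q_*$. By \eqref{eq:threshold}, $\kappa<6-2q\leqslant q$. The map $t\mapsto(q-\kappa)t-(q-2)$ is therefore increasing, non-positive at $t=0$, and positive at $t=\frac13$. Over the same interval, $\psi$ decreases continuously from $1$ to $0$. Hence there is a unique $t_*\in(0,\frac13)$ with
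\begin{equation}\label{eq:gamma}
\gamma:=\psi(t_*)=(q-\kappa)t_*-(q-2),
\end{equation}
and $\gamma\in(0,1)$. For $q=2$, this gives $t_*=\frac18$ and $\gamma=\frac14$. For $\nu=-\infty$ and $\frac{17}7\leqslant q<3$, it gives $\gamma=\frac{2(3-q)}{3(q+1)}$.

\begin{thm}[Exact Price of Landscape Adaptivity]\label{thm:price}
Let $L\geqslant C_0\mu$ and $2\leqslant q<q_*$. For $K$ large,
\[
cK^\gamma\leqslant\cP_K\leqslant CK^\gamma .
\]
The upper bound is attained by the cosine step sizes $\alpha_k=K^{t_*-1}\big[\frac{1+\cos(k\pi/K)}2\big]^p$, for any fixed $p>0$ with $(2p+1)\gamma\geqslant t_*$ and $2pq\geqslant(2p+1)\kappa$.
\end{thm}

The conditions on $p$ hold for all large $p$, and for all $p>0$ if $q=2$.

\begin{proof}
Set $T:=K^{t_*}$. We begin with the lower bound, and apply Theorem~\ref{thm:tradeoff} to an arbitrary schedule. In case (a), choose $\theta$ so that $s$ attains the maximum in \eqref{eq:psi} at $t_*$. Then $K^\omega\cR_\theta(\ba)\geqslant cK^{\psi(t_*)}$. In case (b), choose $\theta=\frac12$. Then $K\,\cR_{1/2}(\ba)\geqslant cK^{(q-\kappa)t_*-(q-2)}$. Both exponents equal $\gamma$.

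For the upper bound, let $r_k:=1-k/K$. The cosine step sizes equal $\frac TK\sin^{2p}(\pi r_k/2)$. Using $r\leqslant\sin(\pi r/2)\leqslant\pi r/2$ on $[0,1]$ and comparing a sum with an integral, we obtain
\[
\alpha_k\leqslant C\frac TKr_k^{2p},\qquad\frac{Tr_k^{2p+1}}{2p+1}\leqslant T_k\leqslant T .
\]
As $t_*<\frac13$, condition \eqref{eq:small} holds for large $K$. The first condition on $p$ gives
\[
\alpha_k\leqslant C\,\frac{T^{\frac1{2p+1}}}K\,\big(Tr_k^{2p+1}\big)^{\frac{2p}{2p+1}}\leqslant CK^{\gamma-1}(1+T_k).
\]
So Corollary~\ref{cor:upper} applies with $n=cK^{1-\gamma}$, and $n^{-\omega}\leqslant CK^{\gamma-\omega}$. Lemma~\ref{lem:Phi} gives $\Phi_s(\mu T_0/2)\leqslant CK^{\gamma-\omega}$. The second condition on $p$ gives
\[
\cE(\ba)\leqslant C\,T^{q-\kappa}K^{-q}\sum_kr_k^{2pq-(2p+1)\kappa}\leqslant C\,T^{q-\kappa}K^{1-q}=CK^{\gamma-1}.
\]
Since $\omega\leqslant1$, we conclude that $\cR_\theta(\ba)\leqslant CK^{\gamma-\omega}$ for all $\theta$.
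\end{proof}

Under bounded variance, the two competing exponents are $\theta=\frac12$ and $\theta=\frac34$. Their target rates are $K^{-1}$ and $K^{-1/2}$, but every schedule has $\cR_{1/2}(\ba)\geqslant cK^{-3/4}$ or $\cR_{3/4}(\ba)\geqslant cK^{-1/4}$.

The noise in Theorem~\ref{thm:lower} was fitted to the schedule. This is needed only for the exact value of $\gamma$: the threshold itself already appears on two fixed problems.

\begin{cor}[Two Fixed Instances]\label{cor:fixed}
Let $L\geqslant C_0\mu$ and $2\leqslant q<q_*$. There are $\gamma'>0$, an instance on $\R^2$ with $\theta=\frac12$ and additive i.i.d.\ noise, and a noise-free convex instance on $\R$ with $\theta=1$, such that the following holds. For every $K$ and every $\ba\in[0,\infty)^K$, either $y_K\geqslant cK^{-1+\gamma'}$ on the first instance or $y_K\geqslant cK^{-1/3+\gamma'}$ on the second.
\end{cor}

\begin{proof}
Let $q':=(q+q_*)/2$. The first instance is $\ftr$ with $x^0=0$ and symmetric i.i.d.\ noise satisfying $\Prob(|\xi_k|\geqslant r)=\min\{1,(a/r)^{q'}\}$. Here $a>0$ is chosen so that $\E|\xi_k|^q=\sigma^q$. The second instance is $h_1$.

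For this noise, \eqref{eq:general} holds, and \eqref{eq:tail} holds with $q'$ in place of $q$, for every schedule. The proof of Theorem~\ref{thm:tradeoff} therefore applies to these two instances, with $q'$ and $\kappa'=b(q'-2)/2$. Let $t'<\frac13$ solve \eqref{eq:gamma} for $(q',\kappa')$, and take $T=K^{t'}$. Then $y_K\geqslant cK^{-1+\psi(t')}$ on the first instance or $y_K\geqslant cK^{-t'}$ on the second. Set $\gamma':=\frac13-t'\leqslant\psi(t')$.
\end{proof}

\subsection{Restoring Adaptivity by Truncation}

The lower bounds rely on a single long step. If such steps are discarded, two moments suffice.

\begin{prop}[Adaptivity of Truncated \SGD]\label{prop:trunc}
Let Assumption~\ref{ass} hold with $q=2$ and $\nu=-\infty$. Use the step sizes \eqref{eq:exp} and the update
\[
x^{k+1}=x^k-\alpha_kg^k\,\one\{\alpha_k\|g^k\|\leqslant r\},\qquad r:=1/(200\sqrt L).
\]
For $K$ large, $y_K\leqslant C(\log K/K)^{\omega(\theta)}$.
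\end{prop}

The proof is given in Appendix~\ref{app:trunc}. Together with Theorem~\ref{thm:price}, this shows that truncation lowers the price under bounded variance from $\Theta(K^{1/4})$ to $\cO(\log K)$.

\step{Scope of the Results.} Our lower bounds concern the expected error of the last iterate, which is the criterion of \citet{JLMQ}. They arise from rare events, and they do not apply to guarantees at a fixed confidence level or to step sizes that depend on the observed gradients. We do not claim that the logarithm in Theorem~\ref{thm:exp} is necessary, and we have not tracked the dependence of the constants on $L$, $\mu$ and $\sigma$.

\appendix

\section{Preparatory Tools}

\begin{lem}[Taylor Estimate]\label{lem:taylor}
Let $f$ be $L$-smooth and bounded below, let $Y\geqslant1$, and let $W$, $\delta$ and $V_Y$ be as in the proof of Lemma~\ref{lem:escape}. For $x,\Delta\in\R^d$, put
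\[
\delta_0:=\delta(F(x)/Y),\qquad\Gamma:=\min\{1,\|\nabla f(x)\|^2/Y\},\qquad\rho:=\|\Delta\|/\sqrt Y .
\]
Then
\[
V_Y(x+\Delta)\leqslant V_Y(x)+\langle\nabla V_Y(x),\Delta\rangle+C\|\Delta\|^2\big(\delta_0^q+\delta_0^{q-1}\Gamma+\rho^{q-2}\big).
\]
\end{lem}

\begin{proof}
Let $v_t:=F(x+t\Delta)/Y$. The function $t\mapsto V_Y(x+t\Delta)$ has a Lipschitz derivative on $[0,1]$. Almost everywhere, its second derivative is at most $\|\Delta\|^2J_t$, where
\[
J_t:=L\,W'(v_t)+|W''(v_t)|\,\|\nabla f(x+t\Delta)\|^2/Y .
\]
By \eqref{eq:W} and $\|\nabla f\|^2\leqslant2LF$, we have $J_t\leqslant C$. This settles the case $\rho\geqslant1$.

Now let $\rho<1$. Since $\sqrt F$ is $\sqrt{L/2}$-Lipschitz and $r\mapsto\delta(r^2)$ is $2$-Lipschitz, we have $\delta(v_t)\leqslant\delta_0+C\rho$. If $v_t\leqslant1$, then also
\[
\|\nabla f(x+t\Delta)\|^2/Y\leqslant\min\{2L,\ 2\|\nabla f(x)\|^2/Y+2L^2\rho^2\}\leqslant C(\Gamma+\rho).
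\]
Using \eqref{eq:W} and $\delta_0^{q-1}\rho\leqslant\delta_0^q+\rho^q$, we obtain
\[
J_t\leqslant C(\delta_0^q+\rho^q)+C(\delta_0^{q-1}+\rho^{q-1})(\Gamma+\rho)\leqslant C\big(\delta_0^q+\delta_0^{q-1}\Gamma+\rho^{q-2}\big).
\]
Integrating twice in $t$ completes the proof.
\end{proof}

\begin{lem}[Uniform Decay]\label{lem:Phi}
Fix $t\in(0,\frac13]$ and $a>0$. There is $C_{a,t}$ such that $\Phi_s(aM^t)\leqslant C_{a,t}M^{\psi(t)-\omega}$ for all $M\geqslant1$ and $s\in[0,1]$.
\end{lem}

\begin{proof}
For $s\in[t,1]$, we have $\Phi_s(aM^t)\leqslant(sa)^{-1/s}M^{-t/s}$, and $-t/s\leqslant\psi(t)-\omega$ by \eqref{eq:psi}. For $s<t$, we use that $\Phi_s$ is non-decreasing in $s$, which gives $\Phi_s(aM^t)\leqslant\Phi_t(aM^t)\leqslant(ta)^{-1/t}M^{-1}$. This suffices because $\psi(t)\geqslant0$ and $\omega\leqslant1$.
\end{proof}

\section{Derivations for Truncated Steps}\label{app:trunc}

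We use the following consequence of \citet[Theorem 1.6]{Freedman}. If a martingale starts at zero, has increments of absolute value at most $1$, and has conditional variances summing to at most $v$, then it reaches the level $a>0$ with probability at most $(ev/a)^a$.

\begin{proof}[Proof of Proposition~\ref{prop:trunc}]
Let $n:=K/\log K$ and $\Delta_k:=x^{k+1}-x^k$. Let $N$ be the first index with $F_N>1$, and $N=\infty$ if there is none. On $\{N>k\}$, we have $\|\nabla f(x^k)\|^2\leqslant2L$ and $\E_k\|g^k\|^2\leqslant C$. The truncation bias then satisfies
\[
\|\E_k[\Delta_k]+\alpha_k\nabla f(x^k)\|\leqslant\alpha_k^2\,\E_k\|g^k\|^2/r\leqslant C\alpha_k^2 .
\]
On this event, smoothness therefore yields
\begin{equation}\label{eq:truncstep}
\E_k[F_{k+1}]\leqslant F_k-\alpha_k\|\nabla f(x^k)\|^2+C\alpha_k^2,\qquad|F_{k+1}-F_k|\leqslant2\sqrt L\,\|\Delta_k\|\leqslant\frac1{100}.
\end{equation}

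\step{Step 1: Trajectories that Stay.} Let $\tilde y_k:=\E[F_k\one\{N>k\}]$. By \eqref{eq:truncstep}, (P) and Jensen's inequality,
\[
\tilde y_{k+1}\leqslant\tilde y_k-\mu\alpha_k\tilde y_k^{1+s}+C\alpha_k^2 .
\]
Moreover, $\mu\tilde y_k^{1+s}\geqslant\mu u^s(\tilde y_k-u)_+\geqslant\frac3{\tau+T_k}(\tilde y_k-u)$ for $\tau=u^{-s}/\beta$. The three steps in the proof of Theorem~\ref{thm:upper} thus apply to $\tilde y_k$, with $B=0$, with $C$ in place of $\ell$, and without the escape term. The estimates in the proofs of Corollary~\ref{cor:upper} and Theorem~\ref{thm:exp} then give $\tilde y_K\leqslant Cn^{-\omega}$.

\step{Step 2: Trajectories that Leave.} Let $X_k:=(F_{k+1}-\E_k[F_{k+1}])\one\{N>k\}$. By \eqref{eq:truncstep}, these martingale differences satisfy $|X_k|\leqslant\frac1{40}$ and $\E_k[X_k^2]\leqslant C\alpha_k^2$. If $N\leqslant K$, then
\[
\frac12\leqslant F_N-F_0\leqslant\sum_{k<N}X_k+CQ_0 .
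\]
Since $Q_0\leqslant\alpha_0T_0\leqslant2n^{-1/3}$, this forces $\sum_{k<N}40X_k\geqslant10$ for large $K$. Freedman's inequality gives $\Prob(N\leqslant K)\leqslant CQ_0^{10}\leqslant Cn^{-10/3}$. Every step has length at most $r$, so $F_K\leqslant CK^2$ on all trajectories. Hence
\[
\E[F_K\one\{N\leqslant K\}]\leqslant CK^2n^{-10/3}\leqslant C/n .
\]
Adding the two estimates proves the proposition.
\end{proof}

\end{document}
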